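# Beating the Singletons in Min Max Correlation Clustering: A Cubic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Min Max correlation clustering on complete graphs, leaving every vertex alone costs $\Delta$, the maximum positive degree. Once the optimum exceeds $\Delta/3$, known approximation guarantees promise nothing better than this trivial clustering. We determine how much can be saved in that range. If the optimum is at most $(1-\varepsilon)\Delta$ and $\Delta$ is large, we find a clustering of cost $(1-\Omega(\varepsilon^3/\log(1/\varepsilon)))\Delta$, in polynomial time for each fixed $\varepsilon$. We also prove that it is NP-hard to save more than an $O(\varepsilon^3\log^2(1/\varepsilon))$ fraction, so the exponent 3 is exact.

## 1 Introduction

An instance of correlation clustering is a complete graph on $n$ vertices whose edges are labeled $+$ or $-$. A partition of the vertices *disagrees* with the positive edges it cuts and with the negative edges it does not cut. Under the *Min Max* objective, its cost is the largest number of disagreements at one vertex. We write $\mathsf{OPT}$ for the minimum cost.

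One clustering is always available for free. If every vertex is a singleton, the cost is the maximum positive degree $\Delta$. The best known approximation factor for the problem is 3 [CRS25], so existing guarantees improve on the singletons only when $\mathsf{OPT}<\Delta/3$.

The experiments of Davies, Moseley, and Newman [DMN23] show that this is a real restriction. They solve the standard LP relaxation on five social networks and report the following values.

| | FB 348 | FB 414 | FB 686 | FB 698 | FB 3980 |
|---|---|---|---|---|---|
| maximum positive degree | 100 | 58 | 78 | 30 | 19 |
| their clustering | 72 | 34 | 47 | 20 | 12 |
| LP lower bound | 39.13 | 19.66 | 30.48 | 10.64 | 7.34 |

On all five networks, the singletons are already a 3-approximation. The authors remark that their algorithm, run with the radii from its analysis, may return a cost close to $\Delta$. The middle row comes from tuned radii that the analysis does not cover. What separates a useful clustering from a useless one on these inputs is therefore its *savings*, meaning $\Delta$ minus its cost. This suggests a question that seems not to have been asked: *if some clustering saves an $\varepsilon$ fraction of $\Delta$, how much can an efficient algorithm save?*

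The standard LP does not help. Giving positive edges length $1/2$ and negative edges length $1$ shows that its value is at most $\Delta/2$ on every instance, whether or not anything can be saved.

### 1.1 Our contributions

The answer is $\varepsilon^3$, up to logarithmic factors.

**Theorem 1.** *There are absolute constants $c,C>0$ and a randomized algorithm with the following property. Given $0<\varepsilon\le 1/2$ and an instance with $\Delta\ge C\varepsilon^{-5}$, it runs in expected time $n^{O(1/\varepsilon^2)}$. It either certifies that $\mathsf{OPT}>(1-\varepsilon)\Delta$, or returns a clustering of cost at most*
$$\Big(1-\frac{c\,\varepsilon^3}{\log(1/\varepsilon)}\Big)\Delta .$$

The fraction saved depends on neither $n$ nor $\Delta$. To our knowledge, no positive savings were guaranteed before for any $\varepsilon\le 1/2$. The cubic loss is inherent in the problem.

**Theorem 2.** *There is an absolute constant $C'$ such that, for every sufficiently small fixed $\varepsilon>0$, it is NP-hard to distinguish*
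$$\mathsf{OPT}\le(1-\varepsilon)\Delta\qquad\text{from}\qquad \mathsf{OPT}\ge\big(1-C'\varepsilon^3\log^2(1/\varepsilon)\big)\Delta .$$
*This remains true when $\Delta$ is required to exceed any given constant.*

Thus the savings behave very differently from the cost.

**Corollary 1.** *Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm approximates $\Delta-\mathsf{OPT}$ within a constant factor.*

### 1.2 Related work

Puleo and Milenkovic [PM16] introduced the Min Max objective and gave a 48-approximation. Better LP roundings brought the factor to 7 [CGS17] and then 5 [KMZ19]. Davies, Moseley, and Newman [DMN23] gave the first combinatorial algorithm, which is driven by the sizes of neighborhood intersections. The same quantities led to factors 4 [HIA24] and 3 [CRS25]. Beating the factor $4/3$ is NP-hard [CGL20].

The advantage over a trivial solution is a familiar measure elsewhere. If a graph has a cut containing a $1/2+\varepsilon$ fraction of its edges, Charikar and Wirth [CW04] find one containing a $1/2+\Omega(\varepsilon/\log(1/\varepsilon))$ fraction. The loss there is only logarithmic.

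We borrow several techniques.

- Our relaxation is a relative of the cluster LP for the $\ell_1$ objective [CCL+24].
- Lemma 1 is the perceptron convergence argument [Nov62].
- Repeated sparsification by the local lemma was used by Feige [Fei08] for max-min allocation.
- Claim 1 adapts Harvey's stratification of matrix entries [Har13] from linear to nonlinear functions.
- Lemma 5 follows the intersecting-family method of Dinur, Guruswami, Khot, and Regev [DGKR05], with an entropy coupling in the style of Marton [Mar86].

## 2 Notation and Preliminaries

Let $N_u$ consist of $u$ and its positive neighbors, and let $a_u\in\{0,1\}^V$ be its indicator vector. Put $D=\max_u|N_u|=\Delta+1$ and $N(R)=\bigcup_{u\in R}N_u$. We identify sets with their indicator vectors. We write $\|\cdot\|$ for the Euclidean norm, and $|q|=\sum_v q(v)$ for the mass of a nonnegative vector.

The *gain* of $u$ from a vector $q$ is
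$$g(u,q)=\sum_{v\in N_u}q(v)-\sum_{v\notin N_u}q(v).$$
It is linear in $q$ and has absolute value at most $\|q\|_1$. For nonnegative $q$ it equals $2\langle a_u,q\rangle-|q|$. If $C(u)$ is the cluster of $u$, then the number of disagreements at $u$ is
$$y(u)=|N_u|-g(u,C(u)).\tag{1}$$
Let $W(q)=\{u: g(u,q)\ge0\}$.

**Fact 1.** *If $q\in[0,1]^V$ is nonzero and $W(q)\neq\emptyset$, then $|q|\le2D$ and $|W(q)|\le2D$.*

*Proof.* Each $u\in W(q)$ has $|q|/2\le\langle a_u,q\rangle\le D$. Also $\sum_u\langle a_u,q\rangle=\sum_v q(v)|N_v|\le D|q|$. ∎

**Lemma 1.** *Let $\mathcal X$ be a finite set of vectors with $\|x\|^2\le A$ for all $x\in\mathcal X$. Given a vector $b$ and $\tau>0$, one can compute*
$$\hat b=\frac{\tau}{A}\sum_{k=1}^{T}\pm x_k,\qquad x_k\in\mathcal X,\quad T\le \frac{A\|b\|^2}{\tau^2},$$
*such that $|\langle x,b-\hat b\rangle|\le\tau$ for all $x\in\mathcal X$.*

*Proof.* Start from $\hat b=0$. While some $x$ violates the conclusion, add $\pm(\tau/A)x$ to $\hat b$, with the sign of $\langle x,b-\hat b\rangle$. Each step lowers $\|b-\hat b\|^2$ by at least $2\tau^2/A-\tau^2/A=\tau^2/A$. ∎

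**Probabilistic tools.** Let $Y$ be a function of independent random variables.

- (*Hoeffding–McDiarmid.*) If changing variable $j$ changes $Y$ by at most $c_j$, then $\Pr[Y\ge\mathbb EY+t]\le\exp(-2t^2/\sum_jc_j^2)$.
- (*Bernstein.*) If $Y$ is a sum of independent terms, each within 1 of its mean, and $\operatorname{Var}Y\le v$, then $\Pr[Y\ge\mathbb EY+t]\le\exp(-t^2/(2v+2t/3))$.

We use the constructive local lemma in the following form.

**Theorem 3** (Moser and Tardos [MT10]). *Consider finitely many events $E$, each determined by a nonempty set $\mathrm{vbl}(E)$ of independent variables and having probability at most $p_E>0$. Fix $0<\mu\le1/2$, and call $p_E\,e^{2\mu|\mathrm{vbl}(E)|}$ the* weight *of $E$. Suppose that for each variable, the events involving it have total weight at most $\mu$. Then resampling finds an outcome avoiding all the events, and each event is resampled at most once in expectation.*

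This is Theorem 1.2 of [MT10] with $x(E)$ equal to the weight. Indeed, the product of $1-x(E')$ over the events $E'$ sharing a variable with $E$ is at least $e^{-2\mu|\mathrm{vbl}(E)|}$.

## 3 Technical Overviews

### 3.1 The algorithm

Only vertices of nearly maximum degree need to gain, provided that all clusters are small. We first solve an LP whose solution covers each such vertex exactly once by fractional clusters from which it gains $\Omega(\varepsilon\Delta)$. The LP has polynomial size because the gains of *all* vertices from a cluster can be estimated from their neighborhood intersections with $O(1/\varepsilon^2)$ landmarks.

Suppose every fractional cluster had weight $1/L$. Then the vertices could choose their clusters independently. Each cluster would shrink by a factor of $L$ but keep its composition, giving gains $\Omega(\varepsilon\Delta/L)$.

The main task is to reach $L=O(\varepsilon^{-2}\log(1/\varepsilon))$ while preserving two properties. Every high-degree vertex must keep many acceptable clusters, and the cover must stay accurate around every cluster. Sampling with a union bound would make $L$ depend on $n$. We instead halve the solution repeatedly, arranging that each application of the local lemma loses an amount that depends only on $L$ and $\varepsilon$.

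### 3.2 The hardness reduction

We represent a variable with $m\approx1/\varepsilon^2$ labels by a blown-up cube $\{\pm1\}^m$, and each label by a half-cube. A vertex can gain about $\varepsilon\Delta$ from any one of three quarters of the half-cubes, and yet gain almost nothing from $m/1000$ prescribed subsets of the cube. A clustering that does not know the right labels must therefore rely on the remaining clusters. These have relative size $O(1/m)$ and provide a gain of only about $\varepsilon\Delta/m$.

## 4 Saving a Cubic Fraction

This section proves Theorem 1. At a constant-factor loss we take $1/\varepsilon$ to be an integer, and irrational parameters are rounded to nearby rationals. Put $\gamma=\varepsilon/8$ and call the vertices of
$$H=\{u:|N_u|>(1-4\gamma)D\}$$
*heavy*. If $\mathsf{OPT}\le(1-\varepsilon)\Delta$, then by (1) every heavy vertex gains at least $4\gamma D$ in an optimal clustering.

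### 4.1 A relaxation built from neighborhood intersections

For an integer $1\le s\le n$ and a signed sequence of vertices $v_1,\dots,v_T$ with $T\le32/\gamma^2$, form the set
$$R=\Big\{u\in H:\ \frac\gamma2\sum_{k=1}^T\pm|N_u\cap N_{v_k}|-s\ \ge\ \frac72\gamma D\Big\}.\tag{2}$$
Let $\mathcal R$ be the family of nonempty sets of this form, so $|\mathcal R|=n^{O(1/\gamma^2)}$. Our LP has a scalar $z_R$ and a vector $p_R\in\mathbb R^V$ for each $R\in\mathcal R$:
$$
\begin{aligned}
&0\le p_R(v)\le z_R &&\text{for all } R,\ v,\\
&p_R(v)=0&&\text{if } v\notin N(R)\text{ or }v\in H\setminus R,\\
&g(u,p_R)\ge3\gamma D\,z_R&&\text{for all }u\in R,\\
&\textstyle\sum_Rp_R(v)\le1&&\text{for all } v,\text{ with equality for }v\in H.
\end{aligned}\tag{3}
$$

**Lemma 2.** *If $\mathsf{OPT}\le(1-\varepsilon)\Delta$, then LP (3) is feasible.*

*Proof.* Let $S$ be a cluster of an optimal clustering that meets $H$. By Fact 1, $|S|\le2D$. Apply Lemma 1 with $b=S$, $\mathcal X=\{a_u:u\in V\}$, $A=D$ and $\tau=\gamma D/4$. It returns a signed sequence of length at most $32/\gamma^2$.

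With $s=|S|$, the expression in (2) is $2\langle a_u,\hat b\rangle-|S|$, which is within $\gamma D/2$ of $g(u,S)$. Hence the resulting set $R$ contains $S\cap H$, and every $u\in R$ has $g(u,S)\ge3\gamma D$. Replacing $S$ by $S\cap N(R)$ removes no heavy vertex and lowers none of these gains.

Starting from zero, add $1$ to $z_R$ and $S\cap N(R)$ to $p_R$ for each such cluster $S$. The result satisfies (3). ∎

If the LP is infeasible, the algorithm reports $\mathsf{OPT}>(1-\varepsilon)\Delta$. Otherwise fix a solution. Put $t=\sum_Rp_R$, and put $q_R=p_R/z_R\in[0,1]^V$ whenever $z_R>0$. By (3) and Fact 1,
$$g(u,q_R)\ge3\gamma D\ \text{ for } u\in R,\qquad 3\gamma D\le|q_R|\le2D,\qquad \sum_{R\ni u}z_R\ge1\ \text{ for }u\in H.\tag{4}$$

### 4.2 Sparsifying the fractional solution

**Definition 1.** Let $(q_i)_{i\in F}$ be a family of vectors, each equal to some $q_R$, with repetitions allowed. For an integer $L$, put
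$$\Lambda=\sum_{i\in F}q_i,\qquad e(v)=\Big|\frac{\Lambda(v)}L-t(v)\Big|,\qquad w_i=q_i+\mathbf 1_{W(q_i)} .$$
The family is an *$(L,\delta)$-system* if

- **(S1)** $\langle w_i,e\rangle\le\delta\gamma D$ for every $i\in F$, and
- **(S2)** for every $u\in H$, the set $J_u=\{i\in F:g(u,q_i)\ge(3-\delta)\gamma D\}$ has size at least $(1-\delta)L$.

By Fact 1, $|w_i|\le4D$. Write $s_i=|q_i|/D\in[3\gamma,2]$. We say that $i$ and $j$ *overlap* if $\langle q_i,q_j\rangle\ge\gamma^2D$, and we let $B(i)$ be the set of indices that overlap $i$. Some $u$ has $\langle a_u,q_i\rangle\ge g(u,q_i)\ge3\gamma D$, so Cauchy–Schwarz gives $i\in B(i)$.

**Lemma 3.** *In an $(L,\delta)$-system with $\delta\le1/4$ and $L\ge15/\gamma^2$, the following hold.*

*(a) $\langle w_i,\Lambda\rangle\le5LD$ and $|B(i)|\le L^2/3$ for every $i$.*

*(b) If no two of $i_1,\dots,i_K$ overlap and some vertex lies in every $W(q_{i_k})$, then $\sum_ks_{i_k}\le8$ and $K\le3/\gamma$.*

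*(c) Each vertex lies in $W(q_i)$ for at most $L^3$ indices $i$.*

*Proof.* (a) We have $\Lambda\le L(1+e)$ coordinatewise, so (S1) gives the first bound. Then $|B(i)|\le\langle q_i,\Lambda\rangle/(\gamma^2D)\le5L/\gamma^2\le L^2/3$.

(b) Let $u$ be the common vertex, $s=\sum_ks_{i_k}$ and $q=\sum_kq_{i_k}$. Since $K\le s/(3\gamma)$,
$$(sD/2)^2\le\langle a_u,q\rangle^2\le D\|q\|^2\le D(sD+K^2\gamma^2D)\le D^2(s+s^2/9).$$
Thus $s\le36/5$, and both bounds follow.

(c) Among these indices, take a maximal set in which no two overlap. It has at most $3/\gamma$ members, and their sets $B(\cdot)$ cover all the indices in question. ∎

The next lemma is the main step.

**Lemma 4.** *There is an absolute constant $\kappa$ for which the following holds. Let $L\ge15/\gamma^2$ be even, and suppose that*
$$\theta=\theta(L):=\Big(\frac{\ln L}{\gamma^2L}\Big)^{1/4}\le1 .$$
*Then every $(L,\delta)$-system with $\delta\le1/4$ contains an $(L/2,\delta+\kappa\theta)$-system. It can be found in expected time polynomial in $L$ and the size of the given system.*

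*Proof.* Draw independent uniform signs $(\xi_j)_{j\in F}$. Let $F'=\{j:\xi_j=1\}$ and $X=\sum_j\xi_jq_j$. We use Theorem 3 with $\mu=L^{-2}$. Each of the following claims supplies polynomially many events, all checkable in polynomial time.

**Claim 1.** *There are events, of total weight at most $3L^{-3}$ at each variable, whose avoidance implies $\sum_vw_i(v)|X(v)|=O(D\sqrt{L\ln L})$ for every $i\in F$.*

**Claim 2.** *There are events, of total weight at most $L^{-3}$ at each variable, whose avoidance implies that every $u\in H$ has at least $(1-\delta-33\theta)L/2$ indices $j\in F'$ with $g(u,q_j)\ge(3-\delta-4\theta)\gamma D$.*

Since $4L^{-3}\le\mu$, we can avoid all these events. Claim 2 gives (S2) for $F'$.

The load of $F'$ is $(\Lambda+X)/2$, so its error at $v$, measured with parameter $L/2$, is at most $e(v)+|X(v)|/L$. By Claim 1, the left side of (S1) grows by $O(D\sqrt{\ln L/L})=O(\theta^2\gamma D)$. As $\theta\le1$, this gives (S1). ∎

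*Proof of Claim 1.* Put $c_{ij}=\langle w_i,q_j\rangle/(4D)\in[0,1]$. By Lemma 3(a) and (c),
$$\sum_jc_{ij}\le2L,\qquad\sum_ic_{ij}\le\frac{\langle q_j,\Lambda\rangle+L^3|q_j|}{4D}\le L^3.\tag{5}$$
Many of these entries may be tiny but nonzero, so we separate them by scale. Fix $i$. For $k\ge0$ let
$$I_k=\{j:2^{-k-1}<c_{ij}\le2^{-k}\},\qquad n_k=|I_k|,\qquad m_k=n_0+\dots+n_k .$$
By (5),
$$\sum_k2^{-k}n_k\le4L,\qquad\sum_k2^{-k}m_k\le8L.\tag{6}$$

We replace the absolute value by a smooth upper bound. With $\rho=\lceil\sqrt L\rceil$, let $\psi(x)=(x^2+\rho^2)/(2\rho)$ for $|x|\le\rho$, and $\psi(x)=|x|$ otherwise. This function is 1-Lipschitz and satisfies
$$\psi(x)\ge|x|,\qquad\psi(x+x')\le\psi(x)+\psi'(x)x'+\frac{(x')^2}{2\rho}.$$
Define
$$\Phi_k=\sum_vw_i(v)\,\psi\Big(\sum_{j\in I_0\cup\dots\cup I_k}\xi_jq_j(v)\Big),\qquad\Phi_{-1}=|w_i|\,\psi(0)\le2D\rho .$$

Condition on the signs in $I_0\cup\dots\cup I_{k-1}$. Since $q_j(v)^2\le q_j(v)$, the conditional mean of $\Phi_k-\Phi_{k-1}$ is at most $(2D/\rho)\sum_{j\in I_k}c_{ij}$. Flipping one sign in $I_k$ changes $\Phi_k$ by at most $8D2^{-k}$. For each $k$ with $n_k>0$, let $E_{i,k}$ be the event
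$$\Phi_k-\Phi_{k-1}>\frac{2D}\rho\sum_{j\in I_k}c_{ij}+6D2^{-k}\sqrt{n_k\lambda_k},\qquad\text{where }\lambda_k=\frac{2m_k}{L^2}+2k+6\ln L .$$
By McDiarmid's inequality it has probability at most $e^{-\lambda_k}$. It involves $m_k$ variables, so its weight is $e^{-2k}L^{-6}$.

The variable $\xi_j$ is involved in $E_{i,k}$ only if $c_{ij}>2^{-k-1}$. By (5), this holds for at most $2^{k+1}L^3$ indices $i$. The total weight at $\xi_j$ is therefore at most $\sum_k2^{k+1}e^{-2k}L^{-3}\le3L^{-3}$.

Suppose that no $E_{i,k}$ occurs. Indices $j$ with $c_{ij}=0$ do not affect $X$ on the support of $w_i$. Summing the increments and using $n_k\le m_k$ gives
$$\sum_vw_i(v)|X(v)|\le2D\rho+\frac{4DL}\rho+6D\sum_k2^{-k}\Big(\frac{\sqrt2\,m_k}L+\sqrt{n_k(2k+6\ln L)}\Big).$$
By (6), which also gives $n_k\le4L2^k$, this is $O(D\sqrt{L\ln L})$. ∎

*Proof of Claim 2.* One event per heavy vertex would be too many. We instead cover each $J_u$ by *patterns* that have short descriptions.

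*Constructing the patterns.* Let $B^\downarrow(i)=\{j\in B(i):s_j\le s_i\}$, and fix $u\in H$. Choose *centers* $i_1,i_2,\dots$ as follows. The center $i_k$ is an index of largest mass in $J_u\setminus\bigcup_{l<k}B^\downarrow(i_l)$, and we stop when this set is empty.

The masses of the centers are nonincreasing, so no two centers overlap. By Lemma 3(b), there are at most $3/\gamma$ of them, and $\sum_ks_{i_k}\le8$. The *cells*
$$Z_k=B^\downarrow(i_k)\setminus\bigcup_{l<k}B^\downarrow(i_l)$$
are disjoint and cover $J_u$.

For the center $i=i_k$, apply Lemma 1 with $b=a_u$, $\mathcal X=\{q_j:j\in B^\downarrow(i)\}$, $A=s_iD$ and $\tau=\theta\gamma D$. It returns a vector $\hat a$ with at most
$$d_i:=s_i/(\theta\gamma)^2$$
terms. Note that $d_i\ge3/\gamma$. Define the pattern
$$P_k=\{j\in Z_k:\ 2\langle\hat a,q_j\rangle-|q_j|\ge(3-\delta-2\theta)\gamma D\}.$$
It contains $J_u\cap Z_k$, and each $j\in P_k$ has $g(u,q_j)\ge(3-\delta-4\theta)\gamma D$. All patterns are computed before the signs are drawn.

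*Counting the patterns.* Consider the patterns with a given center $i$, over all $u\in H$. The cell is determined by those earlier centers $i'$ for which $B(i')$ meets $B(i)$. There are at most $3/\gamma$ of them, chosen from at most $L^4/9$ indices. So there are at most $L^{12/\gamma}\le L^{4d_i}$ possible cells. There are at most $(2|B(i)|+1)^{d_i}\le L^{2d_i}$ possible vectors $\hat a$. Hence at most $L^{6d_i}$ distinct patterns have center $i$.

*The events.* Put $h_i=4d_i\ln L$. Let $E_i$ be the event that some pattern $P$ with center $i$ has
$$|P\cap F'|<|P|/2-\sqrt{|P|h_i}.$$
By Hoeffding's inequality, $\Pr[E_i]\le L^{6d_i}e^{-2h_i}=L^{-2d_i}\le L^{-6}$. The event involves only the signs in $B(i)$, and each sign is involved in at most $L^2$ such events. The total weight at a variable is at most $L^2\cdot e^2L^{-6}\le L^{-3}$.

Suppose that no $E_i$ occurs. For the centers of any $u\in H$, we have $\sum_kh_{i_k}\le32\ln L/(\theta\gamma)^2=32\theta^2L$. Using $\sqrt{|P|h}\le\theta|P|/2+h/(2\theta)$, we get
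$$\sum_k|P_k\cap F'|\ge\frac{(1-\theta)|J_u|}2-16\theta L\ge(1-\delta-33\theta)\frac L2 .$$
The patterns $P_k$ are disjoint, so the claim follows. ∎

### 4.3 Completing the proof of Theorem 1

*Proof of Theorem 1.* We sparsify the LP solution and then let each vertex choose a cluster.

*Sparsifying.* Let $L_0=\lceil C_0\gamma^{-2}\ln(1/\gamma)\rceil$ for a large absolute constant $C_0$. Let $L^*$ be the smallest number of the form $2^rL_0$, with $r\ge0$ an integer, that is at least $32|\mathcal R|/\gamma$.

Take $\lfloor L^*z_R\rfloor$ copies of each $q_R$. Then $e(v)\le|\mathcal R|/L^*\le\gamma/32$ for all $v$. By (4), each heavy vertex gains at least $3\gamma D$ from at least $L^*-|\mathcal R|$ of the copies. So this is an $(L^*,1/8)$-system. It has size $n^{O(1/\gamma^2)}$, because $3\gamma D\sum_Rz_R\le n$.

We have $\theta(2^rL_0)\le((r+1)/2^r)^{1/4}\,\theta(L_0)$ and $\theta(L_0)^4=O(\ln C_0/C_0)$. For large $C_0$, it follows that $\theta(L_0)\le1$ and $\kappa\sum_{r\ge1}\theta(2^rL_0)\le1/8$. Repeated use of Lemma 4 therefore yields an $(L_0,1/4)$-system. We work with this system from now on and write $L=L_0$.

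*Choosing clusters.* For $i\in F$ and $v\in V$ let
$$\pi_i(v)=\frac{q_i(v)}{\max\{L,\Lambda(v)\}}+\begin{cases}\dfrac{(1-\Lambda(v)/L)_+}{|J_v|}&\text{if }v\in H\text{ and }i\in J_v,\\[2mm]0&\text{otherwise.}\end{cases}$$
Then $\sum_i\pi_i(v)\le1$, with equality for $v\in H$. Independently, each vertex $v$ joins cluster $Q_i$ with probability $\pi_i(v)$. With the remaining probability it becomes a singleton.

Since $t\le1$, we have $1-L/\Lambda(v)\le\Lambda(v)/L-1\le e(v)$ whenever $\Lambda(v)>L$. Since $t=1$ on $H$, we have $(1-\Lambda(v)/L)_+\le e(v)$ for heavy $v$. Together with $|J_v|\ge3L/4$ and (S1), this gives
$$\|L\pi_i-q_i\|_1\le\tfrac43\langle w_i,e\rangle\le\gamma D .$$
If $u\in H$ and $\pi_i(u)>0$, then either $q_i(u)>0$ or $i\in J_u$. In both cases $g(u,q_i)\ge2\gamma D$. Consequently,
$$g(u,\pi_i)\ge\gamma D/L\quad\text{for all such }u,\qquad\text{and}\qquad|\pi_i|\le3D/L.\tag{7}$$

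Let $E_i$ be the event that $|Q_i|>4D/L$, or that some $u\in W(q_i)$ has $g(u,Q_i)<g(u,\pi_i)-\gamma D/(2L)$. These quantities are sums of independent terms with total variance at most $3D/L$. By Bernstein's inequality,
$$\Pr[E_i]\le p:=(2D+1)\exp\Big(-\frac{\gamma^2D}{28L}\Big).$$

The support of $\pi_i$ lies in $N(W(q_i))$. So $E_i$ involves the choices of at most $2D^2$ vertices, and by Lemma 3(c) each vertex is involved in at most $DL^3$ events. Theorem 3 applies with $\mu=D^{-2}$, provided that $DL^3e^4p\le D^{-2}$. This holds when $C$ is large, because $D\ge C\varepsilon^{-5}$ gives $L\le D$ and $\gamma^2D/L=\Omega(C^{4/5}D^{1/5}/\ln D)$. We may therefore assume that no $E_i$ occurs.

*The cost.* By (1) and (7), each heavy vertex has $y(u)\le D-\gamma D/(2L)$. Every other vertex has
$$y(u)\le|N_u|+|C(u)|\le(1-4\gamma)D+4D/L\le D-\gamma D.$$
Since $\gamma D/(4L)\ge1$, the cost is at most $(1-\gamma/(4L))\Delta$. Finally, $\gamma/(4L)=\Omega(\varepsilon^3/\log(1/\varepsilon))$.

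The LP, each of the $O(\log L^*)$ halvings, and the last resampling all take expected time $n^{O(1/\varepsilon^2)}$. ∎

## 5 The Cubic Loss Is Necessary

This section proves Theorem 2. Throughout, $m$ is a sufficiently large constant divisible by 4.

### 5.1 Constraints that resist long lists

We reduce from Label Cover. An instance is a bipartite graph with a map $\phi_e:[r]\to[r]$ on each edge $e=(u,u')$. A labeling satisfies $e$ if $\phi_e$ sends the label of $u$ to the label of $u'$. For every $\zeta>0$ there is an $r$ for which the following two cases are NP-hard to distinguish [ALM+98, Raz98]: some labeling satisfies all edges, or every labeling satisfies less than a $\zeta$ fraction.

**Lemma 5.** *Given variables over $[m]$ and constraints on at most four variables each, it is NP-hard to distinguish the following cases.*

- *(Yes) Some assignment satisfies all constraints.*
- *(No) However one gives each variable a list of at most $m/4$ labels, some constraint has no satisfying assignment drawn from the lists.*

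*Proof.* Take $\zeta=1/m^2$. Create a variable $(u,\alpha)$ for each Label Cover vertex $u$ and each $\alpha\in[m]^r$. For each edge $e=(u,u')$ and all $\alpha,\alpha',\beta,\beta'\in[m]^r$, add a constraint on the variables $(u,\alpha),(u,\alpha'),(u',\beta),(u',\beta')$. It requires their values to be
$$(\alpha_i,\ \alpha'_i,\ \beta_{\phi_e(i)},\ \beta'_{\phi_e(i)})\quad\text{for some }i\in[r].$$
If a labeling $\lambda$ satisfies all edges, then assigning $\alpha_{\lambda(u)}$ to $(u,\alpha)$ satisfies all constraints.

Conversely, suppose that some lists admit a satisfying assignment for each constraint. Pad them to size exactly $m/4$. Let $I_u(\alpha)$ be the set of $i\in[r]$ such that $\alpha_i$ is in the list of $(u,\alpha)$. We show that for each $u$ there are $\alpha,\alpha'$ with $|I_u(\alpha)\cap I_u(\alpha')|\le m$.

Let $\nu_0$ be the law of a random subset of $[r]$ that contains each element independently with probability $1/4$. Some list is shared by at least a $2^{-m}$ fraction of the variables $(u,\alpha)$. For uniform $\alpha$, the set of $i$ with $\alpha_i$ in this fixed list has law $\nu_0$. So the family $\{I_u(\alpha):\alpha\in[m]^r\}$ has $\nu_0$-measure at least $2^{-m}$. Let $\nu$ be $\nu_0$ conditioned on this family. Then $\mathrm{KL}(\nu\|\nu_0)\le m$.

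Generate two sets $I,I'$, each with law $\nu$, one element at a time. Let $p_i$ and $p_i'$ be their conditional probabilities of containing $i$, each given its own past. Draw $U_i$ uniformly from $[0,1]$. Put $i$ in $I$ if $U_i<p_i$, and in $I'$ if $U_i>1-p'_i$. Both happen with probability
$$(p_i+p'_i-1)_+\le(p_i-\tfrac12)_++(p'_i-\tfrac12)_+ .$$
By Pinsker's inequality, $\mathrm{KL}(p\|\tfrac14)\ge2(p-\tfrac14)^2\ge2(p-\tfrac12)_+$. The chain rule now gives $\mathbb E|I\cap I'|\le\mathrm{KL}(\nu\|\nu_0)\le m$, as required.

For each $u$, fix such an intersection $T_u$ of size at most $m$. For each edge $e=(u,u')$, the constraint on the corresponding variables provides an $i\in T_u$ with $\phi_e(i)\in T_{u'}$. Choosing labels uniformly from the sets $T_u$ therefore satisfies at least a $1/m^2$ fraction of the edges in expectation. ∎

### 5.2 A neighborhood that gains from no cluster

Give $\Omega=\{\pm1\}^m$ the uniform measure. Let $S_\ell=\{\omega\in\Omega:\omega_\ell=1\}$ and
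$$\eta=\frac1{28\sqrt{m\ln m}} .$$
We say that $h:\Omega\to\{\pm1\}$ *accepts* the label $\ell$ if $\mathbb E[h\,\mathbf 1_{S_\ell}]\ge\eta/5$.

**Lemma 6.** *Let $f_1,f_2,\dots:\Omega\to[0,1]$ satisfy $\sum_if_i\le1$. Then some $h:\Omega\to\{\pm1\}$ accepts at least $3m/4$ labels and has $\mathbb E[hf_i]\le C_1\eta\ln m/m$ for all $i$. Here $C_1$ is an absolute constant.*

*Proof.* Order the functions by decreasing mean, so that $\mathbb Ef_i\le1/i$. For $i>m^2$ the bound holds for every $h$, since $m^{-2}\le\eta\ln m/m$.

Let $b_i=\mathbb E[f_i(\omega)\,\omega]\in\mathbb R^m$. Put $m_0=\lfloor m/1000\rfloor$, and let $\Pi$ be the orthogonal projection onto the span of $b_1,\dots,b_{m_0}$.

The remaining vectors $b_i$ are short. For a unit vector $x$, we have $\langle x,\omega\rangle\le\sqrt m$ always, and $\Pr[\langle x,\omega\rangle>2\sqrt{\ln m}]\le m^{-2}$. Hence for $i>m_0$,
$$\|b_i\|=\max_{\|x\|=1}\mathbb E[f_i(\omega)\langle x,\omega\rangle]\le\frac{2000\sqrt{\ln m}}m+m^{-3/2}.\tag{8}$$

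Let $\chi\in\mathbb R^m$ have independent entries, equal to $1$ with probability $7/8$ and to $-7$ otherwise. They have mean 0 and variance 7. Put $\sigma=\chi-\Pi\chi$. Then $\|\sigma\|\le7\sqrt m$, and $\langle\sigma,b_i\rangle=0$ for $i\le m_0$. Moreover:

- With probability $1-o(1)$, at least $13m/16$ entries of $\chi$ equal 1.
- At most $4\|\Pi\chi\|^2$ entries of $\Pi\chi$ exceed $1/2$, and $\mathbb E\|\Pi\chi\|^2\le7m_0$. With probability at least $1/2$, there are at most $m/16$ such entries.
- Since $\langle\sigma,b_i\rangle=\langle\chi,b_i-\Pi b_i\rangle$, Hoeffding's inequality gives $\Pr[\langle\sigma,b_i\rangle>10\|b_i\|\sqrt{\ln m}]\le m^{-3}$ for each $i$.

By (8), we can therefore fix $\sigma$ so that $\sigma_\ell\ge1/2$ for at least $3m/4$ labels $\ell$, and $\langle\sigma,b_i\rangle\le O(\ln m/m)$ for all $i\le m^2$. The function $h_0(\omega)=\eta\langle\sigma,\omega\rangle$ then satisfies
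$$\mathbb E[h_0\mathbf 1_{S_\ell}]=\frac{\eta\sigma_\ell}2\ge\frac\eta4\ \text{ for these labels},\qquad\mathbb E[h_0f_i]\le O\Big(\frac{\eta\ln m}m\Big)\ \text{ for }i\le m^2.\tag{9}$$

It remains to make $h_0$ Boolean. Let $h_1$ be $h_0$ clipped to $[-1,1]$. Since $\eta\|\sigma\|\le1/(4\sqrt{\ln m})$, we have $\Pr[|h_0|>1]\le2m^{-8}$ and $|h_0|\le\sqrt m$. Thus $\mathbb E|h_1-h_0|\le m^{-2}$.

Choose the values $h(\omega)\in\{\pm1\}$ independently, with means $h_1(\omega)$. For a fixed $f:\Omega\to[0,1]$, the probability that $|\mathbb E[(h-h_1)f]|>m^{-2}$ is at most $2\exp(-2^m/(2m^4))$. So for some $h$, replacing $h_0$ by $h$ changes each of the at most $m+m^2$ quantities in (9) by at most $2m^{-2}$. For large $m$, this $h$ has the required properties. ∎

### 5.3 Completing the proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Take an instance from Lemma 5, and let $X_c$ be the set of variables of the constraint $c$. A tuple $(h_x)_{x\in X_c}$ of functions $\Omega\to\{\pm1\}$ is *safe* if every satisfying assignment of $c$ gives some $x\in X_c$ a label that $h_x$ accepts. For example, the all-ones tuple is safe.

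The graph has three kinds of vertices.

- **Agents.** There is one agent for each constraint and each safe tuple for it. Let $N$ be the number of agents.
- **Items.** Fix $k\ge N$, and put $M=k2^m$ and $\Delta=4M$. Each variable $x$ has $M$ items $(x,\omega,j)$, with $\omega\in\Omega$ and $j\in[k]$. An agent has a positive edge to $(x,\omega,j)$ when $x\in X_c$ and $h_x(\omega)=1$.
- **Padding.** While an agent has positive degree less than $\Delta$, add a new positive clique on $\Delta$ vertices. Join one of its vertices, the *port*, to the agent by a positive edge.

All other edges are negative. Agents and ports have positive degree exactly $\Delta$, and no vertex has more. For fixed $m$ the construction is polynomial, and increasing $k$ makes $\Delta$ exceed any given constant.

*The Yes case.* Let $\ell(\cdot)$ be a satisfying assignment. For each variable $x$, form a cluster from the items $(x,\omega,j)$ with $\omega\in S_{\ell(x)}$. By safety, each agent has a variable $x$ such that $h_x$ accepts $\ell(x)$. Add the agent to the cluster of that variable. Make each padding clique a cluster, and leave the other items as singletons.

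An agent gains at least $\eta M/5+1-N$, and $N\le2^{-m}M\le\eta M/10$. By (1), it has at most $(1-\eta/40)\Delta$ disagreements. An item has at most $M/2+N\le\Delta/4$ disagreements, and a padding vertex has at most one. Hence
$$\mathsf{OPT}\le(1-\eta/40)\Delta .$$

*The No case.* Consider any clustering. Suppose first that two ports $v,v'$ share a cluster. Their gains sum to at most $2|N_v\cap N_{v'}|\le2$, so one of them has at least $\Delta$ disagreements. We may therefore assume that each cluster contains at most one port.

For a variable $x$ and a cluster $Q$, let $f_{x,Q}(\omega)$ be the fraction of the $k$ items $(x,\omega,j)$ that lie in $Q$. Apply Lemma 6 to the family $(f_{x,Q})_Q$ to obtain a function $h_x$. Give $x$ the list of labels that $h_x$ does *not* accept.

These lists have size at most $m/4$, so some constraint $c$ has no satisfying assignment drawn from them. This says exactly that $(h_x)_{x\in X_c}$ is safe. Let $a$ be the corresponding agent, and let $Q$ be its cluster. Apart from items of the variables in $X_c$, only $a$ itself and at most one port contribute positively to its gain. Therefore
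$$g(a,Q)\le2+M\sum_{x\in X_c}\mathbb E[h_xf_{x,Q}]\le2+\frac{C_1\eta\ln m}m\,\Delta .$$
Since $\Delta\ge2^m$, equation (1) gives
$$\mathsf{OPT}\ge\big(1-O(\eta\ln m/m)\big)\Delta .$$

*Choosing $m$.* Let $m$ be the largest multiple of 4 for which $\eta/40\ge\varepsilon$. Then $\eta=\Theta(\varepsilon)$ and $\ln m=\Theta(\log(1/\varepsilon))$. Since $1/m=784\,\eta^2\ln m$, we get $\eta\ln m/m=O(\varepsilon^3\log^2(1/\varepsilon))$. ∎

*Proof of Corollary 1.* The savings in the two cases of Theorem 2 differ by a factor of at least $1/(C'\varepsilon^2\log^2(1/\varepsilon))$. This is unbounded as $\varepsilon\to0$. ∎

## 6 Conclusion

When the best clustering improves on the singletons by an $\varepsilon$ fraction, the improvement attainable in polynomial time is $\varepsilon^3$ up to logarithmic factors, unless NP has efficient randomized algorithms. Our two bounds differ by a factor of $O(\log^3(1/\varepsilon))$, which we have not closed.

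Theorem 1 locates the threshold, but it is not a practical algorithm. It solves a large LP, and it needs $\Delta$ to be large in terms of $\varepsilon$. It remains open whether a fast combinatorial algorithm in the spirit of [DMN23] can guarantee savings of $\mathrm{poly}(\varepsilon)\,\Delta$.
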